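\documentclass[11pt,letterpaper]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\pos}[1]{\left[#1\right]_{+}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\epsi}{\varepsilon}
\newcommand{\bin}{\mathrm{bin}}
\newcommand{\Bu}{B_{\mathrm{unif}}}
\newcommand{\Bc}{B_{\mathrm{cand}}}
\DeclareMathOperator{\MaxCut}{MaxCut}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

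\title{A Symmetry Proof of Bellman-Certified Rounding in MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomized policy update must be rounded when only $k$ states may change
their action. Peng bounded the return lost in this rounding by a certificate
computed from $2d+2$ Bellman solves. We give a shorter proof, with the same
algorithm, hypotheses, and constants. The two outcomes of a rounding step are
permutations of each other, so adding a multiple of the squared norm to the
return changes none of the algorithm's choices. A suitable multiple makes the
sum convex along every step, and hence nondecreasing over all of them. This
removes the need to estimate and add up the losses of individual steps. We
also show that the curvature coefficient in the guarantee is optimal, and we
reprove Peng's hardness theorem for exact curvature in about one page.
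\end{abstract}

\section{Introduction}
\label{sec:introduction}

An optimized policy may randomize between an old and a new action at many
states. An operator who can change only $k$ states, and must commit to one
action at each, has to round it. The question is how much discounted return
this can cost.

Let a finite Markov decision process (MDP) have $d$ editable states, and let
$J(x)$ be its return when state $i$ takes the new action with probability
$x_i$. For an integer budget $0\le k\le d$, write
\[
\cC_k=\{x\in[0,1]^d:\one^\top x\le k\},\qquad
\cC_k^{\bin}=\cC_k\cap\{0,1\}^d,\qquad
\Gap(\cC_k)=\max_{\cC_k}J-\max_{\cC_k^{\bin}}J .
\]
The main theorem of Peng \cite[Theorem~3.3]{Peng26} states that a sequence of
two-coordinate exchanges turns any $x\in\cC_k$ into $y\in\cC_k^{\bin}$ with
\[
J(y)\ge J(x)-\widehat\tau-c_{d,k}\widehat\beta .
\]
Here $\widehat\tau$ and $\widehat\beta$ are computable bounds on negative slope
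and negative curvature, and $c_{d,k}\le\min\{k/4,d/16\}$ is explicit.

The original proof bounds the loss of each exchange and matches that bound to
the decrease of a potential. We replace both calculations with one
observation. An exchange chooses between two points that differ by a swap of
coordinates, so they have the same Euclidean norm. An algorithm that compares
values of $J$ is therefore also comparing values of $J+\lambda\|\cdot\|^2$,
for every $\lambda$. Once $\lambda$ is large enough to make this function
convex along exchanges, no exchange can decrease it.

\subsection{Illustrative example}
\label{sec:example}

A job starts at the first of $d$ stages. It passes each stage with probability
$1/2$ under the old action and $(1+\theta)/2$ under the new one, where
$0<\theta\le1$. A failed job enters an absorbing state with no reward. A job
that passes every stage visits a state with reward one and is then absorbed.
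The return at discount $\gamma$ is
\begin{equation}
J(x)=\kappa\prod_{i=1}^d(1+\theta x_i),\qquad \kappa=(\gamma/2)^d .
\label{eq:chain}
\end{equation}
For $d=2$ and $k=1$, rounding $(1/2,1/2)$ to either $(1,0)$ or $(0,1)$ loses
$\kappa\theta^2/4$. Both choices raise the squared norm by $1/2$, so the value
of $J+\frac12\kappa\theta^2\|\cdot\|^2$ is unchanged.
Section~\ref{sec:tightness} uses this family to show that $c_{d,k}$ cannot be
lowered.

\subsection{Related work}

The model, the certificate, the algorithm, and the statements of
Theorems~\ref{thm:main} and~\ref{thm:hardness} are due to Peng \cite{Peng26},
whose proofs are the only earlier ones we know. Section~\ref{sec:comparison}
records which parts of the rounding proof we keep.

Moving to the better endpoint of an exchange is the pipage rounding of Ageev
and Sviridenko \cite{AS04}. It loses nothing when the function being compared
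is convex along exchanges. This principle underlies its use in submodular
maximization \cite{CCPV11}, and Harvey and Olver state it in general form
\cite[Theorem~3.2]{HO14}. Our proof shows that Peng's algorithm is an instance
of this lossless case, although it evaluates only $J$.

Quadratic penalties are a classical link between binary and continuous
optimization \cite{Raghavachari69,KR87}, and the $\alpha$BB method chooses a
convexifying quadratic from an interval Hessian \cite{ADFN98}. The segment
joining a vector to its image under a swap is familiar from $T$-transforms in
the theory of majorization \cite{MOA11}. We combine these ideas but need no
theorem from these sources. On the complexity side, Ahmadi and Hall
\cite{AH20} reduce MAX-CUT to a related curvature problem, testing convexity
of a cubic over a box.

\subsection{Contributions}

\paragraph{Rounding by symmetry.}
Section~\ref{sec:certificate} proves the main theorem of \cite{Peng26} from the
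definitions. The same argument gives its candidate-specific refinement.

\paragraph{Optimal coefficient.}
Section~\ref{sec:tightness} shows that $c_{d,k}$ is optimal in the rounding
guarantee at every discount. It also determines the best gap constant that
depends only on $d$, a question left open in \cite{Peng26}.

\paragraph{A shorter reduction.}
Section~\ref{sec:hardness} reproves the other theorem of \cite{Peng26}, on the
hardness of exact curvature, using a uniform baseline and one small parameter.

\section{Preliminaries}
\label{sec:preliminaries}

Our notation follows \cite{Peng26}. The standard basis vectors are $e_i$ in
$\R^S$ and $\epsi_i$ in $\R^d$. Vector inequalities hold componentwise,
$\|\cdot\|$ is the Euclidean norm, and $\pos{a}=\max\{a,0\}$.

\subsection{Model and assumptions}

The MDP has $S$ states, a discount $\gamma\in(0,1)$, and an initial
distribution $\mu$. The baseline policy has transition matrix $P^0$ and reward
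vector $r^0$. At a state $i\le d$, the proposed action adds $d_i^\top$ to the
transition row and $\Delta r_i$ to the reward. For $x\in[0,1]^d$, put
\[
P(x)=P^0+\sum_{i=1}^d x_ie_id_i^\top,\qquad
r(x)=r^0+\sum_{i=1}^d x_i\Delta r_i\,e_i .
\]

\begin{assumption}[Stochastic rows]
\label{asm:model}
The matrices $P^0$ and $P^1:=P(\one)$ are stochastic.
\end{assumption}

Every $P(x)$ is then stochastic, and we may define
\[
R(x)=(I-\gamma P(x))^{-1}=\sum_{n\ge0}\gamma^nP(x)^n\ge0,\qquad
V(x)=R(x)r(x),\qquad J(x)=\mu^\top V(x).
\]
These are rational functions with no pole on the cube.

\begin{assumption}[Sound arithmetic]
\label{asm:arithmetic}
The certificate is computed either exactly, or with verified Bellman
inequalities and outward-rounded intervals. In Algorithm~\ref{alg:round}, the
true return of the chosen endpoint is no smaller than that of the other.
\end{assumption}

\subsection{Derivatives and rounding quantities}

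Suppressing the argument $x$, let
\begin{equation}
h_j=Re_j,\qquad q_i=\mu^\top h_i,\qquad
a_i=\Delta r_i+\gamma d_i^\top V,\qquad b_{ij}=\gamma d_i^\top h_j .
\label{eq:primitives}
\end{equation}
Differentiating $(I-\gamma P)V=r$ and $(I-\gamma P)h_j=e_j$ gives
$\partial_iV=a_ih_i$ and $\partial_ih_j=b_{ij}h_i$. The product rule now yields
the standard formulas
\begin{equation}
\partial_iJ=q_ia_i,\qquad
H_{ij}:=\partial_i\partial_jJ=q_jb_{ji}a_i+q_ib_{ij}a_j
\qquad(1\le i,j\le d).
\label{eq:derivatives}
\end{equation}

\begin{definition}[Negative slope and exchange curvature]
\label{def:defects}
With the convention that an empty maximum is zero, set
\[
\tau=\max_i\max_{x\in[0,1]^d}\pos{-\partial_iJ(x)},\qquad
\beta=\max_{i<j}\max_{x\in[0,1]^d}\pos{2H_{ij}(x)-H_{ii}(x)-H_{jj}(x)} .
\]
\end{definition}

In particular, the second derivative of $J$ along any $\epsi_i-\epsi_j$ is at
least $-\beta$ on the cube.

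\section{Bellman bounds and rounding by symmetry}
\label{sec:certificate}

We first define Peng's certificate and check that it bounds $\tau$ and
$\beta$. The new argument is the proof of Theorem~\ref{thm:main}.

\subsection{Envelopes and the sensitivity certificate}

Let $\underline V$ and $\overline V$ solve the Bellman equations
\[
\underline V=\min_{x\in\{0,1\}^d}\{r(x)+\gamma P(x)\underline V\},\qquad
\overline V=\max_{x\in\{0,1\}^d}\{r(x)+\gamma P(x)\overline V\},
\]
where the extrema are taken separately in each row. Both operators are
contractions, so the solutions exist and are unique. Define $\underline h_j$
and $\overline h_j$ in the same way, with $e_j$ in place of $r(x)$. These are
the $2d+2$ Bellman solves.

Let $Q_i$, $A_i$, and $B_{ij}$ be the intervals of values taken by the affine
expressions for $q_i$, $a_i$, and $b_{ij}$ in \eqref{eq:primitives} when $V$
and the $h_j$ range over the boxes $[\underline V,\overline V]$ and
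$[\underline h_j,\overline h_j]$. Using interval sums and products, define
\begin{gather*}
\cH_{ij}=Q_jB_{ji}A_i+Q_iB_{ij}A_j,\\
\widehat\tau_i=\pos{-\inf(Q_iA_i)},\qquad
\widehat\beta_{ij}=\pos{2\sup\cH_{ij}-\inf\cH_{ii}-\inf\cH_{jj}} .
\end{gather*}
Then $\widehat\tau=\max_i\widehat\tau_i$ and
$\widehat\beta=\max_{i<j}\widehat\beta_{ij}$ are the constants of
\cite[Section~3.2]{Peng26}.

\begin{proposition}[Soundness of the certificate]
\label{prop:sound}
Under Assumptions~\ref{asm:model} and~\ref{asm:arithmetic}, the inequalities
$-\partial_iJ\le\widehat\tau_i$ and
$2H_{ij}-H_{ii}-H_{jj}\le\widehat\beta_{ij}$ hold throughout the cube. Hence
$\tau\le\widehat\tau$ and $\beta\le\widehat\beta$.
\end{proposition}

\begin{proof}
Averaging the two actions in each row gives the Bellman inequalities
\[
(I-\gamma P(x))\underline V\le r(x)\le(I-\gamma P(x))\overline V
\qquad(x\in[0,1]^d).
\]
Multiply by $R(x)\ge0$ to get $\underline V\le V(x)\le\overline V$. Likewise
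$\underline h_j\le h_j(x)\le\overline h_j$. Each factor in
\eqref{eq:derivatives} thus lies in its interval, so $\partial_iJ\in Q_iA_i$
and $H_{ij}\in\cH_{ij}$, which gives the claims. We used only the Bellman
inequalities and interval inclusions, so the proof also covers outward-rounded
arithmetic.
\end{proof}

\subsection{The rounding theorem}

The \emph{exchange segment} of $u\in[0,1]^d$ for coordinates $i\ne j$ is
\[
\bigl(u+\R(\epsi_i-\epsi_j)\bigr)\cap[0,1]^d .
\]
It consists of the points of the cube that agree with $u$ outside $\{i,j\}$
and have the same coordinate sum.

\begin{algorithm}[ht]
\caption{The rounding procedure of \cite{Peng26}}
\label{alg:round}
\begin{algorithmic}[1]
\Require $x\in\cC_k$
\State increase $x_1,x_2,\ldots$ in turn, each at most to $1$, until the sum
is $\ell=\lceil\one^\top x\rceil$; call the result $z$
\State $u\gets z$
\While{$u$ has two fractional coordinates $i\ne j$}
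  \State move $u$ to the endpoint of their exchange segment with larger $J$,
  breaking ties arbitrarily
\EndWhile
\State \Return $y=u$
\end{algorithmic}
\end{algorithm}

Define
\[
c_{d,k}=\max_{\ell\in\{0,\ldots,k\}}\frac{\ell(d-\ell)}{4d},
\]
where the maximum occurs at $\ell=\min\{k,\lfloor d/2\rfloor\}$. Put
$\Bu=\widehat\tau+c_{d,k}\widehat\beta$ if $k>0$, and $\Bu=0$ if $k=0$.

\begin{theorem}[{Certified rounding \cite[Theorem~3.3]{Peng26}}]
\label{thm:main}
Let Assumptions~\ref{asm:model} and~\ref{asm:arithmetic} hold. On any input
$x\in\cC_k$, Algorithm~\ref{alg:round} stops after at most $d-1$ exchanges at
a point $y\in\cC_k^{\bin}$ with $J(y)\ge J(x)-\Bu$. Consequently
$\Gap(\cC_k)\le\Bu$.
\end{theorem}

\begin{proof}
If $k=0$, then $x=y=0$, so let $k>0$. An exchange keeps the sum $\ell\le k$ and
reduces the number of fractional coordinates. An integer sum cannot have
exactly one fractional term, so at most $d-1$ exchanges lead to
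$y\in\cC_k^{\bin}$. Line~1 adds less than one unit of mass, so
$J(z)\ge J(x)-\tau$.

Consider
\[
W(u)=J(u)+\frac{\beta}{4}\|u\|^2 .
\]
The second derivative of $\|u\|^2$ along $\epsi_i-\epsi_j$ is $4$. Thus $W$ is
convex on each exchange segment and attains its maximum there at an endpoint.
Swapping coordinates $i$ and $j$ maps the segment onto itself and reverses it,
so the two endpoints have equal norm. The endpoint with larger $J$ therefore
maximizes $W$ on the segment, and no exchange decreases $W$.

Hence $W(y)\ge W(z)$. Since $\|y\|^2=\ell$, and $\|z\|^2\ge\ell^2/d$ by
Cauchy--Schwarz,
\begin{equation}
J(x)-J(y)\le\tau+\frac{\beta}{4}\bigl(\ell-\|z\|^2\bigr)
\le\tau+\frac{\ell(d-\ell)}{4d}\,\beta\le\tau+c_{d,k}\beta .
\label{eq:main}
\end{equation}
By Proposition~\ref{prop:sound}, this is at most $\Bu$. Choosing $x$ to
maximize $J$ on $\cC_k$ bounds the gap.
\end{proof}

The refinement for a given input follows in the same way. Let
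$\widehat\beta_z$ be the largest $\widehat\beta_{ij}$ over pairs of distinct
fractional coordinates of $z$, and set
\[
\Bc(x)=\sum_i(z_i-x_i)\widehat\tau_i
+\frac{\widehat\beta_z}{4}\sum_iz_i(1-z_i).
\]

\begin{proposition}[{Candidate-specific bound \cite[Proposition~3.4]{Peng26}}]
\label{prop:candidate}
In the setting of Theorem~\ref{thm:main}, $J(x)-J(y)\le\Bc(x)\le\Bu$.
\end{proposition}

\begin{proof}
All three terms vanish if $k=0$. Otherwise, line~1 loses at most
$\sum_i(z_i-x_i)\widehat\tau_i\le\widehat\tau$. Only fractional coordinates of
$z$ are ever exchanged, so $W(y)\ge W(z)$ still holds with $\widehat\beta_z$ in
place of $\beta$. Finally, $\widehat\beta_z\le\widehat\beta$ and
$\sum_iz_i(1-z_i)=\ell-\|z\|^2\le4c_{d,k}$.
\end{proof}

\subsection{Comparison with the original proof}
\label{sec:comparison}

The certificate, the treatment of line~1, and the final use of
Cauchy--Schwarz are taken from \cite{Peng26}. The difference lies in the
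analysis of the exchanges. Appendix~A of that paper computes the parameter
interval $[a,b]$ of each segment. It adds a quadratic centered at the current
point and interpolates between the endpoints with unequal weights, which
bounds the loss of the step by $\beta(-a)b/2$. It then shows that
$\Phi(u)=\sum_iu_i(1-u_i)$ falls by exactly $2(-a)b$, separately for
$u_i+u_j\le1$ and $u_i+u_j\ge1$, and sums over the steps.

Our penalty is equivalent to that potential, since $\Phi(u)=\ell-\|u\|^2$.
Adding it to the objective and using its symmetry removes the endpoint
formulas, the one-step loss estimate, and the two-case identity.

The argument also no longer depends on an identity special to quadratics. Let
$\Psi$ be any permutation-invariant function such that $J+\Psi$ is convex on
exchange segments. The same proof gives $J(z)-J(y)\le\Psi(y)-\Psi(z)$. This
bound is known before any exchange is made, because $\Psi$ takes one value on
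all binary vectors with $\ell$ ones.

\section{Sharp dimension dependence}
\label{sec:tightness}

Peng proved that the curvature coefficient must grow linearly when the budget
is proportional to $d$ \cite[Corollary~4.2]{Peng26}. The example of
Section~\ref{sec:example} gives the exact value.

\begin{proposition}[Asymptotically tight family]
\label{prop:tight}
Fix $d\ge2$, $1\le k\le d$, and $\gamma\in(0,1)$, and let
$\ell=\min\{k,\lfloor d/2\rfloor\}$. With exact envelopes, the MDP of
Section~\ref{sec:example} has $\widehat\tau=\tau=0$ and
$\widehat\beta=\beta>0$. On the input $x=(\ell/d)\one$,
\[
\lim_{\theta\downarrow0}\frac{J(x)-J(y)}{\beta}=c_{d,k}.
\]
If $k\le d/2$, then $\Gap(\cC_k)/\beta$ has the same limit.
\end{proposition}

Appendix~\ref{app:tight} contains the calculation.

\begin{corollary}[Best dimension constant]
\label{cor:constant}
Fix $d\ge2$ and $\gamma\in(0,1)$. The least $c_d$ such that
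$\Gap(\cC_k)\le\tau+c_d\beta$ for every MDP with $d$ editable states and every
budget $k$ is $c_d=\lfloor d^2/4\rfloor/(4d)$.
\end{corollary}

\begin{proof}
This number equals $c_{d,\lfloor d/2\rfloor}=\max_kc_{d,k}$. It suffices by
\eqref{eq:main} and is necessary by Proposition~\ref{prop:tight}.
\end{proof}

\section{Hardness of exact curvature}
\label{sec:hardness}

Inequality~\eqref{eq:main} holds with the true curvature $\beta$, so one might
hope to compute $\beta$ in place of $\widehat\beta$. Peng showed that this is
hard even for a narrow class of models. In this section all $N$ states are
editable, and $\beta^{\bin}$ denotes the quantity $\beta$ of
Definition~\ref{def:defects} with $x$ restricted to $\{0,1\}^N$.

\begin{definition}[{The class $\mathfrak B_3$ \cite[Definition~5.1]{Peng26}}]
\label{def:class}
A two-action MDP with rational data satisfying Assumption~\ref{asm:model}
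belongs to $\mathfrak B_3$ if $\gamma=1/2$, $\mu$ is a point mass, all rewards
lie in $[0,1]$, all entries of $P^0$ and $P^1$ are positive, and the digraph
of nonzero entries of $\gamma(P^1-P^0)R(0)$ is acyclic with no path of more
than three arcs.
\end{definition}

\begin{theorem}[{Curvature thresholds \cite[Theorem~5.2]{Peng26}}]
\label{thm:hardness}
For an MDP in $\mathfrak B_3$ and a rational $T$, deciding whether
$\beta^{\bin}\ge T$ is NP-complete, and deciding whether $\beta\ge T$ is
NP-hard.
\end{theorem}

\paragraph{The construction.}
As in \cite{Peng26}, we perturb a rank-one baseline so that one mixed
derivative of $J$ encodes MAX-CUT. Two changes shorten the proof. First, we
use one variable for each vertex and one for each orientation of an edge. The
resulting polynomial has maximum exactly $\MaxCut(G)$, so no penalty is needed
to keep duplicate variables consistent. Second, a unit reward at one state
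adds a dominant constant to the chosen derivative. This allows a uniform
baseline and a single small parameter, where the original uses a tuned
baseline, three scales, and a padded graph. Appendix~\ref{app:hardness} gives
the full proof.

\section{Conclusion}

Under a cardinality budget, the choices made by pipage rounding are unaffected
by adding a symmetric function to the objective. Taking that function to be a
multiple of the squared norm reduces Peng's guarantee to the fact that a convex
function on a segment is largest at an endpoint. The resulting curvature
coefficient is optimal.

\paragraph{Scope and extensions.}
The symmetry requires all edits to have the same cost, so weighted budgets
would need another argument. We have not determined the best gap constant for
a fixed budget $k>d/2$, and we do not treat the trajectory bounds of
\cite{Peng26}, which lie outside the two theorems reproved here.

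\appendix

\section{Proof of Proposition~\ref{prop:tight}}
\label{app:tight}

\paragraph{The certificate.}
Number the stages $1,\ldots,d$, the rewarding state $d+1$, and the absorbing
state $d+2$. Then $\Delta r_i=0$ and $d_i=\frac\theta2(e_{i+1}-e_{d+2})$. The
vectors $V(x)$ and $h_j(x)$ are nonnegative and vanish at $d+2$, and any such
vector $v$ satisfies $d_i^\top v=\frac\theta2v_{i+1}\ge0$. Their values at
$x=0$ therefore solve the minimizing Bellman equations, and their values at
$x=\one$ solve the maximizing ones.

It follows that $Q_i$, $A_i$, and $B_{ij}$ are nonnegative intervals whose
upper endpoints are all attained at $x=\one$. Also $B_{ii}=\{0\}$, because no
stage is revisited. Thus $\widehat\tau=\tau=0$, $\cH_{ii}=\{0\}$, and
$\sup\cH_{ij}=H_{ij}(\one)$. By \eqref{eq:chain},
\[
\widehat\beta=\beta=2\kappa\theta^2(1+\theta)^{d-2}.
\]

\paragraph{The loss.}
The input $x=(\ell/d)\one$ has sum $\ell$, so $y$ has exactly $\ell$ ones. The
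binomial theorem gives
\[
\frac{J(x)-J(y)}{\kappa}
=\Bigl(1+\frac{\theta\ell}{d}\Bigr)^d-(1+\theta)^\ell
=\frac{\ell(d-\ell)}{2d}\,\theta^2+O(\theta^3).
\]
Dividing by $\beta/\kappa$ proves the first limit. If $k\le d/2$, then $\ell=k$
and $y$ is a binary optimum. Hence
$J(x)-J(y)\le\Gap(\cC_k)\le c_{d,k}\beta$ by \eqref{eq:main}, which proves the
second. \qed

\section{Proof of Theorem~\ref{thm:hardness}}
\label{app:hardness}

A pair of states and a binary vector certify $\beta^{\bin}\ge T$. Exact
Gaussian elimination evaluates \eqref{eq:derivatives} and the matrix in
Definition~\ref{def:class} in polynomial time, so the binary problem is in NP.
For hardness we reduce from the NP-complete problem of deciding whether a
simple graph $G$ has a cut with at least $K$ edges \cite{GJS76}. Let $G$ have
$n\ge1$ vertices and edge set $E$.

\paragraph{The cut polynomial.}
Take a variable $x_v$ for each vertex and variables $x_{uv},x_{vu}$ for each
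edge $\{u,v\}$. We call these the graph variables. Put
\[
f=\sum_{v}x_v\sum_{u\sim v}(x_{vu}-x_{uv})
=\sum_{\{u,v\}\in E}(x_u-x_v)(x_{uv}-x_{vu}).
\]
Since $f$ is affine in each variable, its maximum over the unit cube is
attained at a binary point. Maximizing the term of an edge over $x_{uv}$ and
$x_{vu}$ gives $|x_u-x_v|$. Hence $\max f=\MaxCut(G)$.

\paragraph{The MDP.}
Use one state for each graph variable and three further states $s,t,o$. Let
$N=n+2|E|+3$ and $\eta=1/(2N^2)$. Define an $N\times N$ matrix $C$ by
\[
(Cw)_s=\eta(w_t-w_o),\qquad
(Cw)_t=\eta\sum_v(w_v-w_o),\qquad
(Cw)_v=\eta\sum_{u\sim v}(w_{vu}-w_{uv}),
\]
with all other rows zero. Set
\[
\gamma=\tfrac12,\qquad \mu=e_s,\qquad P^0=\tfrac1N\one\one^\top,\qquad
P^1=P^0+2C,\qquad r^0=0 .
\]
Let $\Delta r$ equal one at $t$ and at every state $uv$, and zero elsewhere.

We have $C\one=0$ and $|C_{ij}|\le n\eta<1/(2N)$, so $P^1$ is stochastic and
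positive. Since $(P^0)^2=P^0$ and $CP^0=0$, we get $R(0)=I+P^0$ and
$\gamma(P^1-P^0)R(0)=C$. Every arc of $C$ moves forward through four layers:
$s$, then $t$, then the vertices, then all remaining states. The MDP therefore
belongs to $\mathfrak B_3$.

\paragraph{The return.}
Write $X=\diag(x)$. The identity $CP^0=0$ gives
$I-\gamma P(x)=(I-XC)(I-\gamma P^0)$. Thus $V(x)=(I+P^0)w$, where
$w=X(\Delta r+Cw)$. Solving from the last layer to the first,
\[
w_o=0,\qquad w_{uv}=x_{uv},\qquad \sum_vw_v=\eta f,\qquad
w_t=x_t(1+\eta^2f),\qquad w_s=\eta x_sw_t .
\]
Now $J=w_s+\one^\top w/N$. With $\lambda=(N+1)\eta\le1$, this reads
\begin{equation}
NJ(x)=\sum_{\{u,v\}\in E}(x_{uv}+x_{vu})+\eta f
+x_t(1+\lambda x_s)(1+\eta^2f).
\label{eq:hard-return}
\end{equation}

\paragraph{The curvature.}
The return \eqref{eq:hard-return} is affine in each variable, so
$2H_{ij}-H_{ii}-H_{jj}=2H_{ij}$. For the pair $s,t$ we have
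\[
NH_{st}=\lambda(1+\eta^2f),
\]
whose maximum $\lambda(1+\eta^2\MaxCut(G))\ge\lambda$ is attained at a binary
point. For graph variables $i\ne j$, the bounds $|\partial_if|\le N$ and
$|\partial_i\partial_jf|\le1$ give
\[
N|H_{ij}|\le\eta+2\eta^2,\qquad N|H_{ti}|\le2N\eta^2,\qquad
N|H_{si}|\le N\eta^2 .
\]
Each of these is at most $2\eta<\lambda$, and $x_o$ does not occur in
\eqref{eq:hard-return}. Therefore
\[
\beta=\beta^{\bin}=\frac{2\lambda}{N}\bigl(1+\eta^2\MaxCut(G)\bigr).
\]
This value is at least $T=\frac{2\lambda}{N}(1+\eta^2K)$ exactly when
$\MaxCut(G)\ge K$. The MDP and $T$ are computable in polynomial time, which
proves both hardness claims. \qed

\end{document}
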